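# Minimax Discrete Distribution Estimation under Item-Oriented Personalized Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Item-oriented personalized local differential privacy (IPLDP) gives each of $s$ sensitive items its own privacy budget and requires reports to lie in the input domain. Li, Zhu, Zhang and Xie introduced this notion and computed the worst-case $l_2$ and $l_1$ losses of one mechanism, IPRR. We study the best losses over all mechanisms and estimators in their model, where every user applies the same mechanism. For $s\ge2$, arbitrary budgets and any number of non-sensitive items, we determine both minimax losses up to universal constants, once the number of users exceeds an explicit threshold. When all budgets are at most 1, our mechanism reduces the worst-case $l_2$ loss of IPRR by a factor of order $s$. In a large-sample, high-privacy limit with many items of comparable budgets, the best possible factor is asymptotic to $s/4$. We also determine the order of the large-sample $l_2$ loss for mechanisms that keep an additional input-side guarantee of IPRR.

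**Keywords:** Discrete distribution estimation · Local differential privacy · Personalized budgets · Minimax loss

## 1 Introduction

A collector who estimates a distribution from personal data often faces answers of very different sensitivity. A survey may list a stigmatized diagnosis, several common conditions, and an answer that needs no protection. Local differential privacy (LDP) applies one budget to all of them, so the most sensitive answer sets the noise for the whole survey.

Li et al. [7] proposed IPLDP to avoid this cost. Reports belong to the input domain, and each sensitive report $y$ has its own budget $\varepsilon_y$. Their main result [7, Theorem 4] gives the worst-case losses of a personalized randomized response, IPRR. With $n$ users and small budgets, its $l_2$ loss is approximately $\frac1n\sum_{x\ne x'}1/(\varepsilon_x\varepsilon_{x'})$ [7, Theorem 5]. They also pose the optimization over all IPLDP mechanisms [7, Eq. (5)], but solve it only for matrices whose columns are constant off the diagonal.

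We solve the unrestricted problem, in its worst-case form, up to universal constants. With equal budgets, it is known that each output should be favored by many inputs [2, 9, 14]. With unequal budgets, the right number of inputs varies from one output to another. All these scales must fit into one stably invertible square matrix, because IPLDP allows no spare outputs.

For $s\ge2$ sensitive items, we obtain the following results.

1. We construct such a matrix for every set of budgets (Lemma 3).
2. We bound the resulting $l_2$ and $l_1$ losses for every $n$. Above an explicit threshold on $n$, no mechanism and estimator can improve these bounds by more than a universal factor (Theorem 2).
3. We find the sharp large-sample constants in a high-privacy, large-domain regime (Theorem 3). The $l_2$ bound of [7] drops by a factor of $s/4$. If the non-sensitive domain is not too large, the $l_1$ bound drops by a factor of $\sqrt s/2$.
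4. IPRR has an input-side property that IPLDP does not require. We determine the order of the large-sample minimax $l_2$ loss when this property is imposed as well (Theorem 4). A gain of order up to $s$ remains.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes the mechanisms, Section 5 states the bounds, and Section 6 compares them with existing ones. Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

For a single budget, Duchi et al. [5] found the minimax rate at high privacy. Ye and Barg found the rates in the remaining regimes and the sharp asymptotic constant [14, 15]. Pastore and Gastpar [10] studied mechanisms with equal input and output alphabets. Hadamard response [2] and block design mechanisms [9] attain optimal rates with few outputs. We take the use of Hadamard-type blocks and Paley designs from these two works.

Murakami and Kawamoto [8] introduced utility-optimized LDP (ULDP), in which the sensitive items share one budget $\varepsilon$ and the others are unprotected. For the related high-low model on $k>2s$ items with $\varepsilon=O(1)$, Acharya et al. [1] proved that accuracy $\alpha$ in $l_1$ requires $\Theta((s^2/\varepsilon^2+k/\varepsilon)/\alpha^2)$ users. Yoon et al. [16] determined the exact asymptotic $l_2$ constant under ULDP. These are the closest optimality results. They allow larger output alphabets, but only one budget for the sensitive items.

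Several budgets are allowed in input-discriminative LDP [6] and in general context-aware LDP [1]. Both attach budgets to pairs of inputs. For the output budgets of IPLDP, we know of no earlier minimax analysis with unequal budgets.

## 3 Preliminaries

### 3.1 Problem Statement

The domain $\mathcal D$ consists of sensitive items $\mathcal D_S=\{1,\dots,s\}$, with $s\ge2$, and a set $\mathcal D_N$ of $t\ge0$ non-sensitive items. Put $k=s+t$. Each of $n$ users draws an item independently from an unknown distribution $p$ and perturbs it independently with the same mechanism $Q$.

We regard $Q$ as a $k\times k$ stochastic matrix with entry $Q(y|x)$ in row $x$ and column $y$. Vectors are rows, $e_y$ is a coordinate vector, and $J$ is an all-ones matrix. An unmarked norm is Euclidean for vectors and spectral for matrices. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

Order the budgets so that $0<\varepsilon_1\le\dots\le\varepsilon_s$, and define
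$$r_y=\frac1{e^{\varepsilon_y}-1},\qquad u_y=\sqrt{r_y(1+r_y)+\frac1s},$$
$$R=\sum_{y=1}^s r_y,\quad R'=R-r_1,\qquad U=\sum_{y=1}^s u_y,\quad U'=U-u_1 .$$
Both sequences are non-increasing, and
$$r_y\le\min\{u_y,u_y^2\},\qquad s^{-1/2}\le u_y\le1+r_y,\qquad U'\ge\sqrt s/2. \tag{1}$$

### 3.2 Privacy Definitions

**Definition 1 (IPLDP [7]).** *A mechanism $Q:\mathcal D\to\mathcal D$ satisfies IPLDP if*

1. *$Q(y|x)\le e^{\varepsilon_y}Q(y|x')$ for all $y\in\mathcal D_S$ and $x,x'\in\mathcal D$;*
2. *for $y\in\mathcal D_N$, we have $Q(y|x)>0$ exactly when $x=y$.*

This is the constraint in Theorems 2 and 3. It ties each budget to an output. One may also want the budget $\varepsilon_x$ to limit the evidence that *any* output gives for the input $x$. That requirement is an instance of context-aware LDP [1], and we treat it in Theorem 4.

**Definition 2 (strong IPLDP).** *An IPLDP mechanism is strong if $Q(y|x)\le e^{\varepsilon_x}Q(y|x')$ for all $x\in\mathcal D_S$ and $x',y\in\mathcal D$.*

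### 3.3 Distribution Estimation Method

Suppose that $Q$ is invertible, and let $w_y$ be row $y$ of $Q^{-1}$. Its entries sum to one. The output distribution is $m=pQ$. If $\hat m$ is the empirical output distribution, then $\hat p=\hat mQ^{-1}$ is unbiased. Its coordinate $x$ has variance $\sigma_x^2/n$, where
$$\sigma_x^2=\sum_y m_y\,(w_y(x)-p_x)^2 .$$
We write $A(Q,p)=\sum_x\sigma_x$.

### 3.4 Utility Evaluation Method

As in [7], the losses are $l_2=\|\hat p-p\|^2$ and $l_1=\|\hat p-p\|_1$. The minimax losses are
$$\mathcal L_i(n)=\inf_Q\ \inf_{\hat p}\ \sup_p\ \mathbb E[l_i],\qquad i=1,2,$$
where $Q$ ranges over all IPLDP mechanisms and $\hat p$ over all estimators, biased or not. We write $\mathcal L_2^{\rm str}(n)$ when $Q$ must be strong.

## 4 Personalized Mechanisms and Distribution Estimation

### 4.1 Personalized Spread Response

**Definition 3 (spread response).** *Let $F$ be a non-negative invertible $s\times s$ matrix whose rows all sum to $\Lambda$. Let $a_y\ge r_y\max_xF_{xy}$ for $y\in\mathcal D_S$, and put $Z=\Lambda+\sum_ya_y$. The $(F,a)$-spread response is*
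$$Q(y|x)=\frac1Z\begin{cases}a_y+F_{xy}&x,y\in\mathcal D_S,\\ a_y&x\in\mathcal D_N,\ y\in\mathcal D_S,\\ \Lambda&y=x\in\mathcal D_N,\\0&\text{otherwise.}\end{cases}$$

IPRR is the case $F=I$, $a_y=r_y$.

**Theorem 1.** *Every spread response satisfies IPLDP. It is strong if also $a_y\ge r_xF_{xy}$ for all $x,y\in\mathcal D_S$. In particular, IPRR is strong.*

### 4.2 Empirical Estimation under Spread Response

Let the subscript $S$ denote restriction to $\mathcal D_S$. The empirical estimator is
$$\hat p_S=(Z\hat m_S-a)F^{-1},\qquad \hat p_x=Z\hat m_x/\Lambda\quad(x\in\mathcal D_N).$$
Let $\xi_y$ be row $y$ of $F^{-1}$, and set $\xi_y=0$ for $y\in\mathcal D_N$.

**Lemma 1.** *Put $V=n\,\mathbb E\|\hat p_S-p_S\|^2$. For every $p$ and $n$,*
$$n\,\mathbb E[l_2]\le V+Z/\Lambda,\qquad \sqrt n\,\mathbb E[l_1]\le A(Q,p)\le\sqrt{sV}+\sqrt{tZ/\Lambda}, \tag{2}$$
$$V\le Z^2\sum_{y\ne1}m_y\|\xi_y-\xi_1\|^2\le4Z(Z-a_1)\max_y\|\xi_y\|^2, \tag{3}$$
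$$V\le\|F^{-1}\|^2\,(Z^2-a_1^2). \tag{4}$$

### 4.3 Choice of the Matrix

Small entries in column $y$ permit a small $a_y$. If $F^{-1}$ is to stay bounded, such a column must be spread over many rows, which increases $\Lambda$. We therefore choose a separate scale for each column. The first lemma handles one scale, and the second handles arbitrary scales.

**Lemma 2.** *For every integer $b\ge1$ there is a symmetric $b\times b$ matrix $B_b$ with entries in $[0,5/\sqrt b]$, constant row sum $\lambda_b\in[\sqrt b,3\sqrt b]$, and $\|B_b^{-1}\|\le1$.*

**Lemma 3.** *Let $\sqrt s\ge v_1\ge\dots\ge v_s\ge1$ have mean $\bar v$. There is a non-negative invertible $s\times s$ matrix $F$ such that every row sums to $\bar v$, $F_{xy}\le80/v_y$ for all $x,y$, and every row of $F^{-1}$ has norm at most $80$.*

Both constructions are explicit. The second starts from a Walsh wavelet packet basis [4, 11]. It removes the negative signs by pairing inputs, without adding outputs.

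## 5 Utility Analysis

We first show that the quantities $\sigma_x$ limit every estimator. Part (a) below is a Gaussian variant of Assouad's method [12]. Part (b) follows from the Hájek–Le Cam theorem; related uniform bounds appear in [15, 16].

**Lemma 4.** *(a) Let $Q$ be a $k\times k$ stochastic matrix. If $Q$ is singular, every estimator has worst-case expected $l_1$ loss at least $1$. Otherwise, for every distribution $p$, this loss is*
$$\gtrsim\min\Big\{A(Q,p)/\sqrt n,\ 1/\sqrt{\ln(2k)}\Big\}.$$
*(b) Let $\mathcal Q$ be a closed set of such matrices, and let $p$ have positive entries. The minimax losses $\mathcal L_i^{\mathcal Q}$ over $\mathcal Q$ satisfy*
$$\liminf_n n\mathcal L_2^{\mathcal Q}(n)\ge\inf_Q\sum_x\sigma_x^2,\qquad \liminf_n\sqrt n\,\mathcal L_1^{\mathcal Q}(n)\ge\sqrt{2/\pi}\,\inf_QA(Q,p),$$
*where the infima are over invertible $Q\in\mathcal Q$.*

Put $\tau=\sqrt{t(1+r_s)}$, and define
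$$\Phi_2=\frac{UU'}s,\qquad \Phi_1=UU'+\min\{\,t(1+r_1),\ \tau(U+\tau)\,\}.$$

**Lemma 5.** *Every invertible IPLDP mechanism satisfies $\max_pA(Q,p)^2\gtrsim\Phi_1$.*

Our main result follows from these lemmas.

**Theorem 2 (minimax $l_2$ and $l_1$ losses).** *For all $s\ge2$, $t\ge0$ and all budgets,*
$$\mathcal L_2(n)\asymp\frac{\Phi_2}n\quad\text{if }n\ge UU'\ln(2s),\qquad\quad \mathcal L_1(n)\asymp\sqrt{\frac{\Phi_1}n}\quad\text{if }n\ge\Phi_1\ln(2k).$$
*Each upper bound holds for every $n\ge1$ and is attained by a spread response with its empirical estimator.*

Next we consider high privacy. Let $T=\sum_{x\ne x'}r_xr_{x'}$, summed over ordered pairs of sensitive items.

**Theorem 3 (sharp constants in the high privacy regime).** *Consider a sequence of domains and budgets along which $(s+r_2)/R'\to0$. Then $\liminf_n n\mathcal L_2(n)$ and $\limsup_n n\mathcal L_2(n)$ both equal*
$$(1+o(1))\,\frac{4T}s .$$
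*If also $t=o(sR')$, then $\liminf_n\sqrt n\,\mathcal L_1(n)$ and $\limsup_n\sqrt n\,\mathcal L_1(n)$ both equal*
$$(1+o(1))\sqrt{8T/\pi}.$$

The hypothesis forces $s\to\infty$. It holds, for example, if $\varepsilon_s\to0$ and $\varepsilon_s/\varepsilon_2=o(s)$, however small $\varepsilon_1$ is. In that case $T\sim\sum_{x\ne x'}1/(\varepsilon_x\varepsilon_{x'})$, and the corresponding bounds in [7, Theorem 5] are $T$ and $\sqrt{2sT/\pi}$.

The mechanisms behind Theorems 2 and 3 need not be strong. The last theorem measures the cost of that property.

**Theorem 4 ($l_2$ loss under strong IPLDP).** *For all $s\ge2$, $t\ge0$ and all budgets,*
$$\frac{(1+r_1)(1+R')}8\ \le\ \liminf_n n\mathcal L_2^{\rm str}(n)\ \le\ \sup_n n\mathcal L_2^{\rm str}(n)\ \lesssim\ (1+r_1)(1+R').$$

## 6 Evaluation

Our comparison is analytic. By [7, Theorem 3], IPRR has
$$n\,\mathbb E[l_2]=(1+R)^2-\sum_x(p_x+r_x)^2,$$
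where $r_x=0$ on $\mathcal D_N$. This is at most $(1+R)^2-r_1^2\le2(1+R)(1+R')$. At $p=(e_1+e_2)/2$ it is at least $(1+R)(R'+\frac12)$. Table 1 lists the resulting order alongside the others.

**Table 1.** Order of the worst-case $n\,\mathbb E[l_2]$ for large $n$. The example has $\varepsilon_1=s^{-1/2}$ and all other budgets equal to $1$.

| Scheme | General order | Example |
|---|---|---|
| IPRR [7] | $(1+R)(1+R')$ | $s^2$ |
| Optimal ULDP at budget $\varepsilon_1\le1$ [16] | $s/\varepsilon_1^2$ | $s^2$ |
| Optimal strong IPLDP (Theorem 4) | $(1+r_1)(1+R')$ | $s^{3/2}$ |
| Optimal IPLDP (Theorem 2) | $UU'/s$ | $s$ |

If all budgets are at most $1$, then $u_y\asymp r_y$, and Theorem 2 improves on IPRR by a factor of order $s$. If $R\le1$, IPRR is already order-optimal, since $\Phi_2\ge1/2$. The displayed loss of IPRR always lies between $T$ and $T+2R+1$. So in the regime of Theorem 3, it exceeds the optimum by a factor of $(1+o(1))s/4$.

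For equal budgets $\varepsilon\le1$, we get $\Phi_1\asymp s^2/\varepsilon^2+t/\varepsilon$, in agreement with [1].

## 7 Conclusion

We determined the minimax $l_2$ and $l_1$ losses under IPLDP up to universal constants, for $s\ge2$, all budgets, and $n$ above an explicit threshold. We also found sharp constants in a high-privacy, large-domain limit, and the large-sample $l_2$ rate under strong IPLDP. The constants in Theorem 2 are large and have not been optimized. Sharp constants at moderate budgets, and the rates below the threshold on $n$, are not settled here.

## A Personalized Mechanisms

### A.1 Proof of Theorem 1

Every row sums to one, and condition 2 is immediate. For $y\in\mathcal D_S$, the entries of column $y$ lie between $a_y/Z$ and $(1+1/r_y)a_y/Z=e^{\varepsilon_y}a_y/Z$. This gives condition 1.

Under the additional hypothesis, $Q(y|x)\le e^{\varepsilon_x}a_y/Z\le e^{\varepsilon_x}Q(y|x')$ for $x,y\in\mathcal D_S$. A sensitive input never produces a non-sensitive output, so $Q$ is strong. □

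### A.2 Proof of Lemma 1

For $x\in\mathcal D_N$ we have $m_x=p_x\Lambda/Z$, so $\sigma_x^2\le p_xZ/\Lambda$. Summation and the Cauchy–Schwarz inequality give (2).

For $Y\sim m$,
$$V=Z^2\,\mathbb E\|\xi_Y-\mathbb E\xi_Y\|^2\le Z^2\,\mathbb E\|\xi_Y-\xi_1\|^2.$$
Since $m_1\ge a_1/Z$, this gives (3). Finally,
$$V\le\|F^{-1}\|^2Z^2\sum_{y\in\mathcal D_S}m_y(1-m_y)\le\|F^{-1}\|^2Z^2(1-m_1^2),$$
which gives (4). □

### A.3 Proof of Lemma 2

Put $\alpha=(b+1)^{-1/2}$. The Hartley matrix [3]
$$H_{ij}=\alpha\Big(\cos\frac{2\pi ij}{b+1}+\sin\frac{2\pi ij}{b+1}\Big),\qquad 0\le i,j\le b,$$
is symmetric and orthogonal. All entries of row and column $0$ equal $\alpha$. Delete this row and column to obtain $H'$. Orthogonality shows that every row of $H'$ sums to $-\alpha$, and that $H'$ is an isometry on vectors with sum zero.

Take $B_b=H'+3\alpha J$. Its entries lie in $[(3-\sqrt2)\alpha,(3+\sqrt2)\alpha]$. Its row sum is $\lambda_b=(3b-1)\alpha\in[\sqrt b,3\sqrt b]$. One singular value is $\lambda_b$, and all others are $1$. □

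### A.4 Proof of Lemma 3

Let $N=2^L$ satisfy $s/4<N\le s/2$. For $v\in[1,\sqrt s]$, let $j(v)$ be the largest $j\in\{0,\dots,L\}$ with $2^{j/2}\le v$. Then $v/2\le2^{j(v)/2}\le v$. Put
$$b=2^{j(\bar v)},\qquad j_y=\max\{j(\bar v),j(v_y)\}\quad(y\le N),\qquad N_j=|\{y\le N:j_y\ge j\}|.$$

**Step 1: an orthogonal matrix with prescribed scales.** We proceed through levels $j=0,\dots,L$. At level $j$, each dyadic interval of length $2^j$ in $\{1,\dots,N\}$ carries $\ell_j$ active vectors. They have entries $\pm2^{-j/2}$ on that interval and vanish elsewhere. At level $0$ they are the coordinate vectors, and $\ell_0=1$.

On each interval, keep $\lceil2^jN_{j+1}/N\rceil$ active vectors and retire the rest. Match the kept vectors of sibling intervals, and replace each matched pair $f,f'$ by $(f\pm f')/\sqrt2$. These are the active vectors of the next level. By induction,
$$2^jN_j/N\le\ell_j\le2^jN_j/N+2 .$$
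Since $\ell_j$ is an integer and $N_{j+1}\le N_j$, there are always enough vectors to keep. Since $N_{L+1}=0$, every vector eventually retires. Each step preserves orthonormality, so the retired vectors form an orthonormal basis.

Exactly $\ell_jN/2^j\ge N_j$ vectors retire at level $j$ or later. Use the retired vectors as the columns of a matrix $O$, in order of decreasing level. Column $y$ then has level at least $j_y$.

Let $P_{iy}=|O_{iy}|$. Then $P_{iy}\le2/v_y$, and the rows of $P$ have norm one. Rows in the same dyadic interval of length $b$ are equal, because every level is at least $j(\bar v)$. Each row sum of $P$ is at most
$$\sum_j\ell_j2^{-j/2}\le\frac1N\sum_{y\le N}\sum_{j\le j_y}2^{j/2}+7\le\frac{3.5}N\sum_{y\le N}(\bar v+v_y)+7\le25\bar v .$$

**Step 2: a non-negative matrix.** Split the $s$ inputs into $M=s-N\ge N$ groups. Group $i\le N$ is a pair $(i,+),(i,-)$, and the other groups are singletons. Cut the groups into consecutive blocks of size $b$, letting the last block absorb the remainder. All block sizes lie in $[b,2b)$. Let $B$ be the $M\times M$ block diagonal matrix whose blocks come from Lemma 2.

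A block that meets $\{1,\dots,N\}$ meets it in one dyadic interval of length $b$. We can therefore extend $P$ to $M$ rows so that its rows are equal within each block, using zero rows for the remaining blocks.

Define an $s\times s$ matrix $F_0$ as follows. Input $(i,\pm)$ has row $(P_i\pm O_i,\ B_i)$, and a singleton $i$ has row $(P_i,\ B_i)$. Here the subscript $i$ selects a row. All entries are non-negative.

In a column $y\le N$, the entries are at most $4/v_y$. In a column $y>N$, they are at most $5/\sqrt b\le10/\bar v\le40/v_y$, because $v_y\le s\bar v/N<4\bar v$. The row sums $\rho_x$ satisfy
$$\bar v/2\le\sqrt b\le\rho_x\le50\bar v+3\sqrt{2b}\le55\bar v .$$

**Step 3: the inverse.** For $q\in\mathbb R^s$, let $\alpha\in\mathbb R^M$ list its group sums, and let $\beta_i=q_{(i,+)}-q_{(i,-)}$ for $i\le N$. Then
$$qF_0=(\alpha P+\beta O,\ \alpha B),\qquad\|q\|^2\le\|\alpha\|^2+\|\beta\|^2 .$$
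Since $B$ and $O$ are invertible, so is $F_0$. Suppose $qF_0=e_y$.

If $y\le N$, then $\alpha=0$ and $\|\beta\|=1$.

If $y>N$, then $\alpha$ is a row of $B^{-1}$. It has norm at most one and is supported on one block, say of size $b'$. Its entries sum to $1/\lambda_{b'}\le1$. The rows of $P$ are equal on that block, so $\|\beta\|=\|\alpha P\|\le1$.

Thus every row of $F_0^{-1}$ has norm at most $\sqrt2$. The matrix $F=\operatorname{diag}(\bar v/\rho_x)F_0$ has row sums $\bar v$ and entries $F_{xy}\le80/v_y$. The rows of its inverse have norm at most $55\sqrt2<80$. □

## B Utility Analysis

An IPLDP mechanism maps sensitive inputs to sensitive outputs. Its restriction $Q_S$ to $\mathcal D_S$ is therefore an IPLDP mechanism, and is strong if $Q$ is. Consequently, lower bounds for $t=0$ hold for every $t$.

### B.1 Proof of Lemma 4

**(a)** If $hQ=0$ with $h\ne0$, then $h$ sums to zero. Its normalized positive and negative parts are distributions at $l_1$ distance $2$ with the same output law. This proves the singular case.

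Now let $Q$ be invertible, and assume $A=A(Q,p)>0$. For a standard Gaussian vector $g\in\mathbb R^k$, put
$$G=\sum_y\sqrt{m_y}\,g_y\,(w_y-p).$$
The entries of $G$ sum to zero, and $G_x=\sigma_x\langle\theta_x,g\rangle$ for some unit vector $\theta_x$. With $\sigma=(\sigma_x)_x$, set
$$\kappa=\sqrt{2\ln(40k)},\qquad\eta=\min\Big\{\frac1{4\sqrt n},\frac1{2\kappa A}\Big\},\qquad p^g=\frac p2+\frac\sigma{2A}+\eta G .$$
By a union bound, the event $\Omega=\{g:\max_x|\langle\theta_x,g\rangle|\le\kappa\}$ has probability at least $0.95$. On $\Omega$, the vector $p^g$ is a distribution and $p^g\ge p/2$.

Take $g,g'\in\Omega$ and put $\Delta=g-g'$. Coordinate $y$ of $(p^g-p^{g'})Q$ equals $\eta(\sqrt{m_y}\Delta_y-m_y\langle\sqrt m,\Delta\rangle)$, which vanishes if $m_y=0$. Since $p^{g'}Q\ge m/2$,
$$\chi^2(p^gQ\,\|\,p^{g'}Q)\le2\eta^2\big(\|\Delta\|^2-\langle\sqrt m,\Delta\rangle^2\big)\le2\eta^2\|\Delta\|^2 .$$

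Fix $x$, and take the reflection $g'=g-2\langle\theta_x,g\rangle\theta_x$. It preserves the Gaussian measure and the event
$$\Omega_x=\{g:\ g,g'\in\Omega,\ \tfrac12\le|\langle\theta_x,g\rangle|\le1\}.$$
This event has probability at least $0.29-0.1>1/6$. On $\Omega_x$, the divergence above is at most $8\eta^2\le1/(2n)$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the two laws of the $n$ reports are at total variation distance at most $1/2$.

On $\Omega_x$ we also have $|p^g_x-p^{g'}_x|\ge\eta\sigma_x$. So the expected absolute errors in coordinate $x$ under $p^g$ and $p^{g'}$ sum to at least $\eta\sigma_x/2$. Integration gives
$$\mathbb E_g\big[\mathbf 1_\Omega\ \mathbb E_{p^g}|\hat p_x-p^g_x|\big]\ge\eta\sigma_x/24 .$$
Summing over $x$ shows that the worst-case loss is at least $\eta A/24$.

**(b)** We use the local asymptotic minimax theorem [13, Theorem 3.11.5] in the following form. Suppose that experiments indexed by $h$ in a subspace of $\mathbb R^k$ are locally asymptotically normal with nonsingular information. Let $G$ be the centered Gaussian vector in that subspace whose covariance is the inverse information. Then any statistics $\hat h_n\in\mathbb R^k$ satisfy
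$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{h\in I}\ \mathbb E_h\,\ell(\hat h_n-h)\ge\mathbb E\,\ell(G)$$
whenever $\ell$ is a norm or a squared norm.

Take any mechanisms $Q_n\in\mathcal Q$ and any estimators. Pass to a subsequence that attains the lower limit of the normalized worst-case loss and along which $Q_n\to Q\in\mathcal Q$.

Suppose $hQ=0$ for some $h\ne0$, and fix $\lambda>0$. For large $n$, the vector $p+\lambda h/\sqrt n$ is a distribution. The $\chi^2$ divergence of its output law from $pQ_n$ is at most
$$\frac{\lambda^2}n\,\max_x\frac{|h_x|}{p_x}\,\|hQ_n\|_1=o(1/n).$$
The two laws of the $n$ reports thus have total variation distance $o(1)$. Hence the normalized $l_1$ loss is at least $\lambda\|h\|_1/2-o(1)$. Since $\lambda$ is arbitrary and $l_2\ge l_1^2/k$, both normalized losses diverge.

Suppose instead that $Q$ is invertible. Then $m=pQ$ has positive entries. Consider the experiments $((p+h/\sqrt n)Q_n)^{\otimes n}$ with $\sum_xh_x=0$. Taylor expansion and the Lindeberg theorem show that they are locally asymptotically normal, with information form $\sum_y(hQ)_y^2/m_y$.

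On vectors with sum zero, the form $\sum_yz_y^2/m_y$ is the inverse of the multinomial covariance $\operatorname{diag}(m)-m^\top m$. Hence $G$ has the covariance of $w_Y$ for $Y\sim m$. Therefore $\mathbb E\|G\|^2=\sum_x\sigma_x^2$ and $\mathbb E\|G\|_1=\sqrt{2/\pi}\,A(Q,p)$. Apply the theorem to $\hat h_n=\sqrt n(\hat p-p)$. □

### B.2 Proof of Lemma 5

**Sensitive items.** The matrix $Q$ is block triangular, so $Q_S$ is invertible. For $y\in\mathcal D_S$, the vector $w_y$ is a row of $Q_S^{-1}$ padded with zeros. In this part, all indices range over $\mathcal D_S$.

Let $x^*$ minimize $Q(1|x)$. Let $p$ be the equal mixture of $e_{x^*}$ and the uniform distribution on $\mathcal D_S$. Put $A=A(Q,p)$ and $\delta=1-m_1$. Every $m_y$ is positive, so $0<\delta<1$. The choice of $x^*$ gives
$$1-Q(1|x)\le2\delta\quad\text{for all }x. \tag{5}$$

Let $f_y(x)=Q(y|x)-m_y$. The ratio $L=Q(y|x)/m_y$ lies in $[e^{-\varepsilon_y},e^{\varepsilon_y}]$, so
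$$\frac{(L-1)^2}L\le e^{\varepsilon_y}+e^{-\varepsilon_y}-2=\frac1{r_y(1+r_y)}.$$
Also $L\le2s$, so $(L-1)^2/s\le2L+1$. These two bounds give
$$u_y^2f_y(x)^2/m_y\le3Q(y|x)+m_y. \tag{6}$$
Since $Q^{-1}Q=I$ and $w_y-p$ sums to zero,
$$\langle w_y-p,f_{y'}\rangle=\mathbf 1[y=y']-m_{y'}. \tag{7}$$

By (7), the random variable $\langle w_Y-p,f_1\rangle$ has $L^2$ norm $\sqrt{m_1\delta}$. The triangle inequality and (6) give
$$\sqrt{m_1\delta}\le\sum_x\sigma_x|f_1(x)|\le2A\sqrt{m_1}/u_1 .$$
Thus $A^2\ge u_1^2\delta/4$.

Next, let $z$ maximize $m_z$, choosing $z=1$ if $\delta\le1/2$. Then $m_y\le1/2$ for $y\ne z$. By (7), Cauchy–Schwarz and (6),
$$\frac{U'}2\le\sum_{y\ne z}u_y(1-m_y)=\sum_x\sum_{y\ne z}(w_y(x)-p_x)\,u_yf_y(x)\le\sum_x\sigma_x\Big(\sum_{y\ne z}\big(3Q(y|x)+m_y\big)\Big)^{1/2}.$$
If $\delta\le1/2$, the inner sum is at most $7\delta$ by (5). Otherwise it is at most $4\le8\delta$. Hence $A^2\ge U'^2/(32\delta)$. Combining the two bounds,
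$$A^2\gtrsim u_1^2\delta+U'^2/\delta\gtrsim UU'+U^2\delta. \tag{8}$$
The last step holds because the middle expression is at least each of $2u_1U'$, $U'^2$ and $U^2\delta/2$. This proves the lemma for $t=0$.

**Non-sensitive items.** Let $t\ge1$, and keep the same $m$ and $\delta$. For $x\in\mathcal D_N$ and $y\in\mathcal D_S$, privacy gives $Q(y|x)\ge e^{-\varepsilon_y}m_y$. Since $1-e^{-\varepsilon_y}=1/(1+r_y)$,
$$c_x:=Q(x|x)\le\sum_{y\in\mathcal D_S}\frac{m_y}{1+r_y}\le c:=\frac1{1+r_1}+\frac\delta{1+r_s}.$$
Column $x$ of $Q^{-1}$ has a single nonzero entry, $1/c_x$, on the diagonal. Let $p'$ be any distribution with mass $1/(2t)$ on each non-sensitive item. Under $p'$, we have $\sigma_x^2=p'_x/c_x-p_x'^2\ge1/(4tc)$. Therefore
$$A(Q,p')^2\ge\frac t{4c}\ge\frac18\min\{t(1+r_1),\ \tau^2/\delta\}.$$
Add this to (8), and use $U^2\delta+\tau^2/\delta\ge\max\{2U\tau,\tau^2\}\ge\tau(U+\tau)/2$. We obtain $A(Q,p)^2+A(Q,p')^2\gtrsim\Phi_1$. □

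### B.3 Proof of Theorem 2

**Lower bounds.** Lemmas 4(a) and 5 give
$$\mathcal L_1(n)\gtrsim\min\Big\{\sqrt{\Phi_1/n},\ 1/\sqrt{\ln(2k)}\Big\}.$$
Apply this with $t=0$, where $\mathbb E[l_2]\ge(\mathbb E[l_1])^2/s$. For every $t$, it follows that
$$\mathcal L_2(n)\gtrsim\min\Big\{\Phi_2/n,\ 1/(s\ln(2s))\Big\}.$$
In the stated ranges of $n$, each minimum equals its first term.

**Upper bound for $l_2$.** Apply Lemma 3 with $v_y=\sqrt s\min\{u_y,1\}$, and take $a_y=80r_y/v_y$. By (1),
$$a_y\le80u_y/\sqrt s,\qquad1\le\Lambda=\bar v\le(1+U')/\sqrt s\lesssim U'/\sqrt s .$$
Hence
$$Z\lesssim U/\sqrt s,\qquad Z-a_1\lesssim U'/\sqrt s. \tag{9}$$
Since $Z-a_1\ge\Lambda\ge1$, we also have $Z/\Lambda\le Z(Z-a_1)$. Now (2) and (3) give $n\,\mathbb E[l_2]\lesssim UU'/s$. They also give the $l_1$ bound when $t=0$.

**Upper bound for $l_1$ when $t\ge1$.** Add a constant $\gamma>0$ to every entry of column $j$ of $F$, and add $\gamma r_j$ to $a_j$. Mark the new quantities with a tilde. Then
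$$\tilde\Lambda=\Lambda+\gamma,\qquad\tilde Z=Z+\gamma(1+r_j).$$
Each row $\xi_y$ of $F^{-1}$ sums to $1/\Lambda$. Direct multiplication shows that $\tilde F$ is invertible, and that row $y$ of its inverse is $\xi_y-\frac\gamma{\Lambda+\gamma}\xi_j$. This row has norm at most $160$. Applying (2) and (3) to the new spread response gives
$$n(\mathbb E[l_1])^2\lesssim s\tilde Z(\tilde Z-\tilde a_1)+t\,(Z/\gamma+1+r_j). \tag{10}$$

First take $j=1$ and $\gamma=Z/(1+r_1)$. By (1) and (9), $\gamma\lesssim(1+U')/\sqrt s\lesssim U'/\sqrt s$. Moreover, $\tilde Z=2Z$ and $\tilde Z-\tilde a_1=Z-a_1+\gamma$. So (10) is $\lesssim UU'+t(1+r_1)$.

Next take $j=s$ and $\gamma=\tau/(\sqrt s(1+r_s))$. Then $\tilde Z=Z+\tau/\sqrt s$ and $\tilde a_1=a_1$. So (10) is
$$\lesssim(U+\tau)(U'+\tau)+\tau(U+\tau)\lesssim UU'+\tau(U+\tau).$$
The better of the two choices gives $\Phi_1$. □

### B.4 Proof of Theorem 3

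Put
$$T_-=(R-r_2)^2-r_1^2=(R'-r_2)(R+r_1-r_2),\qquad T_+=(R'+s/2)(R+r_1+s/2).$$
Then $T_-\le T\le T_+$, and the hypothesis gives $T_+/T_-\to1$.

**Lower bounds.** We may assume $t=0$. Let $Q$ be an invertible IPLDP mechanism and let $p$ be uniform. Put $\delta=1-m_1$ and $\bar w=\sum_{y\ge2}m_yw_y/\delta$. Conditioning on whether $Y=1$ gives
$$\sigma_x^2=m_1\delta\,(w_1(x)-\bar w(x))^2+\sum_{y\ge2}m_y\,(w_y(x)-\bar w(x))^2 .$$
By Minkowski's inequality,
$$A(Q,p)^2\ge m_1\delta\,\|w_1-\bar w\|_1^2+\sum_{y\ge2}m_y\|w_y-\bar w\|_1^2 .$$

The entries of column $y$ of $Q$ lie in an interval of length at most $m_y/r_y$. Subtracting its midpoint shows that $|(hQ)_y|\le\|h\|_1m_y/(2r_y)$ whenever $h$ sums to zero. Taking $h=w_y-\bar w$ gives
$$\|w_1-\bar w\|_1\ge\frac{2r_1}{m_1},\qquad\|w_y-\bar w\|_1\ge\frac{2\rho_y}{m_y}\quad(y\ge2),$$
where $\rho_y=r_y(1-m_y/\delta)$. Note that $\sum_{y\ge2}\rho_y\ge R'-r_2$. By Cauchy–Schwarz,
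$$\frac{A(Q,p)^2}4\ge\frac{r_1^2}{m_1}+\sum_{y\ge2}\frac{\rho_y^2}{m_y}-r_1^2\ge\Big(r_1+\sum_{y\ge2}\rho_y\Big)^2-r_1^2\ge T_- .$$
It follows that $\sum_x\sigma_x^2\ge4T_-/s$. Lemma 4(b) now gives both lower bounds.

**Upper bounds.** Let $N$ be the largest prime with $N\le s$ and $N\equiv3\pmod4$. By the prime number theorem for arithmetic progressions, $b=s-N=o(s)$.

Let $C$ be the incidence matrix of the Paley design: $C_{xy}=1$ if $y-x$ is a nonzero square modulo $N$, and $C_{xy}=0$ otherwise. Its row and column sums are $(N-1)/2$, and $CC^\top=\frac{N+1}4I+\frac{N-3}4J$. Thus $F_1=2C/\sqrt{N+1}$ has row and column sums $\Lambda=(N-1)/\sqrt{N+1}$, and $\|F_1^{-1}\|\le1$.

If $b=0$, take $F=F_1$. Otherwise take
$$F=\begin{pmatrix}F_1&0\\ \beta J&B_b\end{pmatrix},\qquad\beta=\frac{\Lambda-\lambda_b}N .$$
For large $s$ we have $0\le\beta\le2/\sqrt{N+1}$, and every row sums to $\Lambda$. The lower left block of $F^{-1}$ is $-\beta J/(\lambda_b\Lambda)$, whose norm is at most $N^{-1/2}$. Hence $\|F^{-1}\|\le1+N^{-1/2}$.

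Take $a_y=2r_y/\sqrt{N+1}$ for $y\le N$, and $a_y=5r_y/\sqrt b$ for $y>N$. Since $r_y$ is non-increasing,
$$\sum_{y>N}a_y\le\frac{5\sqrt b\,R'}{s-1}=o(R'/\sqrt s).$$
Together with $\Lambda\le\sqrt s$, this gives
$$Z^2-a_1^2=(Z-a_1)(Z+a_1)\le(4+o(1))\,T_+/s .$$
By (4), the same bound holds for $V$, uniformly in $p$. Also $Z/\Lambda\le(Z^2-a_1^2)/\Lambda^2=o(T_+/s)$. The $l_2$ bound follows from (2).

For a fixed invertible $Q$, we have $\sqrt n\,\mathbb E[l_1]\to\sqrt{2/\pi}\,A(Q,p)$ uniformly in $p$. Indeed, the vectors $w_y$ are bounded. Along any sequence $p^{(n)}\to p$, the Lindeberg theorem therefore gives $\sqrt n(\hat p_x-p_x^{(n)})\Rightarrow\mathcal N(0,\sigma_x^2)$, possibly with variance zero. Bounded second moments give convergence of the absolute first moments, and compactness of the simplex gives uniformity.

Finally, if $t=o(sR')$, then $tZ/\Lambda\lesssim t(R+s)/s=o(RR')=o(T)$. So (2) gives $\sup_pA(Q,p)\le(2+o(1))\sqrt T$, which proves the $l_1$ bound. □

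### B.5 Proof of Theorem 4

**Lower bound.** We may assume $t=0$. Let $Q$ be strong and invertible, and let $p$ be uniform. Fix $x\ge2$, and put $\Delta_y=Q(y|x)-Q(y|1)$.

Let $\nu_y=\min_{x'}Q(y|x')\le m_y$. Both $Q(y|x)$ and $Q(y|1)$ lie in $[\nu_y,e^{\varepsilon_x}\nu_y]$, and both are at most $sm_y$. Hence $|\Delta_y|\le m_y\min\{1/r_x,s\}$. Since $Q(y|x)\ge e^{-\varepsilon_1}Q(y|1)$, we also have $\sum_y|\Delta_y|\le2/(1+r_1)$.

The identity $QQ^{-1}=I$ gives $\sum_y\Delta_y(w_y(x)-p_x)=1$. By Cauchy–Schwarz,
$$1\le\sigma_x^2\sum_y\frac{\Delta_y^2}{m_y}\le\sigma_x^2\cdot\frac{2\min\{1/r_x,s\}}{1+r_1}.$$
Thus $\sigma_x^2\ge(1+r_1)(r_x+1/s)/4$. The sum over $x\ge2$ is at least $(1+r_1)(1+R')/8$. Apply Lemma 4(b).

**Upper bound.** Round each $r_y$ up to the nearest number $\bar r_y$ of the form $r_12^{-j}$, with $j\ge0$ an integer. Then $r_y\le\bar r_y<2r_y$. Put $d=\lceil1+R'\rceil$.

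Let item $1$ form its own block. Group the other sensitive items by the value of $\bar r_y$. Cut each group into blocks of size $d$ and at most one smaller block. Let $b_y$ be the size of the block containing $y$.

Let $F$ be block diagonal, with $B_b/\lambda_b$ on each block of size $b$. Then $\Lambda=1$ and $F_{xy}\le5/b_y$. Take $a_y=5\bar r_y/b_y$. If $F_{xy}\ne0$, then $\bar r_x=\bar r_y$. Hence $a_y\ge\max\{r_x,r_y\}F_{xy}$, and the spread response is strong by Theorem 1.

Each block contributes five times its value of $\bar r$ to $\sum_ya_y$. The blocks of size $d$ contribute at most $10R'/d\le10$ in total. The other blocks contribute at most $5r_1+5r_1\sum_{j\ge0}2^{-j}=15r_1$. Therefore $Z\le11+15r_1$.

Set $a_y=0$ and $b_y=1$ on $\mathcal D_N$. Since $\|\xi_y\|\le3\sqrt{b_y}$ and $\|\xi_1\|=1$, we have $\|\xi_y-\xi_1\|^2\le16b_y$. Moreover, $Zm-a$ is a probability vector. By (3),
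$$V\le16Z\sum_{y\ne1}Zm_yb_y\le16Z\Big(\sum_{y\ne1}a_yb_y+d\Big)\le16Z(10R'+d).$$
Now (2) gives $n\,\mathbb E[l_2]\le V+Z\lesssim(1+r_1)(1+R')$ for every $p$ and $n$. □
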